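# Reordering Buffer Management for Most Buffer Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reordering buffer management problem, a buffer of size $k$ is used to permute a sequence of colored items so as to reduce the cost of color changes. Aboud showed that shrinking the buffer by a factor of four can raise the optimal cost by a factor of $\Omega(\log k)$. His input is tuned to one buffer size, and so are the inputs behind the known online lower bounds. We ask how bad a single input can be for many buffer sizes at once.

Let $K$ be sufficiently large and let $1/\log K\le\delta\le 1/2$. We show that the best ratio that an online algorithm can guarantee, on every input, for all but $\delta K$ of the sizes $k\le K$ is
$$\Theta\big(\log\log\log K+\log(1/\delta)\big).$$
The exceptional sizes may depend on the input. The upper bound is attained by a deterministic algorithm and allows each color an arbitrary cost. The lower bound holds for randomized algorithms and uniform costs. In contrast, for a fixed size the randomized ratio is $\Omega(\log\log k)$ and the deterministic ratio is $\Omega(\sqrt{\log k/\log\log k})$.

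## Notation and Abbreviations

| Symbol | Meaning |
|---|---|
| $b_c$ | Cost of changing to color $c$ |
| $B$ | Sum of $b_c$ over the colors that occur in the input |
| $\mathrm{OPT}_k$ | Optimal offline cost with a buffer of size $k$ |
| $K$ | Largest buffer size considered |
| $\delta$ | Permitted fraction of exceptional sizes |
| MAP | The Maximal Adjusted Penalty strategy of [10] |
| $\log$ | Logarithm to base 2 |

## 1 Introduction

### 1.1 The Model

The input is a sequence of colored items. In step $t$, the $t$-th item enters the buffer. A strategy with a buffer of size $k$ may then output any stored items, and it must end the step holding fewer than $k$. After the last step it empties the buffer.

A *run* is a maximal block of one color in the output. A run of color $c$ costs $b_c>0$, and the costs are *uniform* if every $b_c$ is $1$. In the usual formulation, one item is output whenever the buffer is full. The two formulations are equivalent, because early outputs can be postponed without changing their order. Note that $\mathrm{OPT}_k$ is nonincreasing in $k$ and is at least $B$.

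An *online algorithm* $A$ consists of one online strategy $A_k$ for each size $k$. We call $A$ **$(\delta,K)$-loosely $r$-competitive** if, for every input $\sigma$,
$$A_k(\sigma)\le r\cdot \mathrm{OPT}_k(\sigma)$$
holds for all but at most $\delta K$ of the sizes $k\in\{1,\dots,K\}$. For a randomized algorithm, $A_k(\sigma)$ is the expected cost and the adversary is oblivious.

Young [14, 15] introduced loose competitiveness for paging and file caching. His definition also excuses the sizes at which the cost is very small in absolute terms. We do not need that exemption.

### 1.2 Previous Results

The problem is due to Räcke, Sohler and Westermann [13]. Englert and Westermann [10] proved that MAP is $O(\log k)$-competitive for non-uniform costs. They compared it with an optimum that has a quarter of the buffer, and showed that there is a constant $C_0\ge 2$ such that
$$\mathrm{OPT}_k\le C_0\log k\cdot \mathrm{OPT}_{4k}\tag{1}$$
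for all inputs, all color costs and all $k\ge2$. This is the only result on reordering buffers that our proofs use. Aboud [1] proved that (1) is tight up to the constant. Bienkowski et al. [8] proved a similar gap for line metrics.

Avigdor-Elgrabli and Rabani [6] lowered the deterministic ratio for non-uniform costs to $O(\log k/\log\log k)$. For uniform costs, Adamaszek, Czumaj, Englert and Räcke [2] gave a deterministic $O(\sqrt{\log k})$-competitive algorithm. They also proved lower bounds of $\Omega(\sqrt{\log k/\log\log k})$ for deterministic algorithms and $\Omega(\log\log k)$ for randomized ones. The randomized bound was matched for uniform costs in [5], following work on block devices [3]. For non-uniform costs, [4] gives a randomized ratio of $O((\log\log k\gamma)^2)$, where $\gamma$ is the ratio between the largest and smallest color costs.

All of these results fix $k$ before the input is chosen. We know of no earlier work on loose competitiveness for reordering buffers. For paging, the lower bounds in [15] concern particular algorithms, and that paper asks for lower bounds against arbitrary ones.

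### 1.3 Our Contribution

For large $K$ and $1/\log K\le\delta\le1/2$, we prove that the optimal loose competitive ratio is $\Theta(\log(\delta^{-1}\log\log K))$. The answer is the same for deterministic and randomized algorithms, and for uniform and non-uniform costs. In particular:

- There is a deterministic algorithm that, on every input, has ratio $O(\log\log\log K)$ for all but $o(K)$ of the sizes $k\le K$.
- For every randomized algorithm there is an input on which its ratio is $\Omega(\log\log\log K)$ for all but $o(K)$ of these sizes.

The triple logarithm arises as follows. By (1), the optimum can halve only $O(\log\log K)$ times while the size doubles. Hence at most sizes it changes by only a constant factor when the buffer shrinks by a fraction $\varepsilon\approx\delta/\log\log K$. This counting argument is Young's [15].

To use it, we construct $O(1/\varepsilon)$ deterministic strategies whose average cost is within $O(\log(1/\varepsilon))$ of the optimum for the smaller buffer, with arbitrary color costs (Theorem 8). We then let neighboring buffer sizes run different combinations of these strategies, so that the size itself acts as a random seed (Theorem 10). The lower bound builds an input whose optimum decreases geometrically over many short ranges of sizes, and which is hard online in each of them (Theorem 13).

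Several tools come from earlier work. Treating small colors by multiplicative updates and large colors by deterministic counters is the plan of Avigdor-Elgrabli and Rabani [5], who carry it out for uniform costs and $\varepsilon=\Theta(1/\log k)$. The updates follow [3, 7], the counters follow [10, 15], and Lemma 1 is a discrete form of the rounding for weighted paging in [7]. A team of deterministic agents is used in place of a few random bits in [9]. Lemma 9 adapts the restart technique of Komm et al. [12]. The lower bound combines geometrically growing packages, as in [1, 2], with the random-request argument for paging (see [11]).

Section 2 describes the team of strategies, and Section 3 analyzes it. Section 4 derives the upper bound, and Section 5 proves the lower bound.

## 2 The Algorithm

Fix sizes $1\le h<k$, and put
$$g=k-h,\qquad M=\lceil k/g\rceil\ge 2.$$
We describe $M$ *agents*. Each has its own buffer of size $k$, and all read the same input. The process is deterministic, so each agent can simulate the others and is an online strategy by itself. An agent is *overloaded* if it holds at least $k$ items. It *flushes* color $c$ by outputting all the items of color $c$ that it holds, if any.

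**Shared state.** Every item that has arrived is either *live* or *retired*. No agent holds a retired item. Let $n_c$ be the number of live items of color $c$. A color with $n_c\ge g/2$ is *heavy*, and the heavy colors form one class. A color with $1\le n_c<g/2$ is *light*, and its class is $\lfloor\log n_c\rfloor$. At any time at most one color is *open*, and initially none is.

Each color has a counter $x_c\in[0,1]$, initially $0$. A light color may also have *tokens*, each held by some agent. **An agent flushes $c$ whenever it receives a token of $c$.** A token keeps the class that its color had when the token was created. To *reset* $c$ is to set $x_c=0$ and remove the tokens of $c$ one at a time.

Tokens are distributed according to the following lemma.

**Lemma 1.** *Suppose a color gets a new token only when it has fewer than $M$. Then tokens can be added and removed online so that:*

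1. *no agent holds two tokens of one color;*
2. *within each class, the numbers of tokens held by any two agents differ by at most one;*
3. *when a token of color $c$ is added or removed, the tokens that move between agents have colors of total cost at most $4b_c$.*

*Proof.* Fix a class. Define the level of a token of color $c$ as $l(c)=\lceil\log b_c\rceil$. Let $P_l$ be the vector that counts, for each agent, its tokens of level at least $l$. We keep every $P_l$ *balanced*, meaning that its entries differ by at most one.

Give a new token of $c$ to any agent $a$ that lacks one. The vectors $P_l$ with $l>l(c)$ are unchanged. Treat the levels $l=l(c),l(c)-1,\dots$ in order. On reaching level $l$, we maintain that $P_{l+1}$ is balanced and that each $P_{l'}$ with $l'\le l$ equals its old value plus one at agent $a$.

If $P_l$ is unbalanced, some agent $a'$ has $P_l(a')=P_l(a)-2$, and its entry was minimal in the old vector. Since $P_{l+1}$ is balanced, $a$ holds more tokens of level exactly $l$ than $a'$ does. So $a$ holds such a token of a color that $a'$ lacks. Move it to $a'$. This balances $P_l$, and we continue with $a'$ in the role of $a$.

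Removal is symmetric, with a deficit of one in place of the surplus. At most one token moves per level, so the total cost is at most $\sum_{l\le l(c)}2^l\le4b_c$. □

**The clock.** Counters grow along an auxiliary clock $\tau$, according to $b_c\,dx_c/d\tau=\rho_c$. For light colors, put
$$\rho_c=n_c\Big(x_c+\frac1M\Big),\qquad R=\sum_{c\text{ light}}\rho_c .$$
For heavy colors, put
$$\rho_c=\min\Big\{n_c,\ \ g+R+\sum_{c'\ne c,\ c'\text{ heavy}}n_{c'}\Big\}.$$
Colors with $n_c=0$ have rate $0$. Let $\rho=\sum_c\rho_c$.

**One step of the team.**

1. If the new item has the open color, every agent outputs it and it is retired. Otherwise every agent stores it and it is live. If no agent is overloaded, the step ends.
2. Otherwise an *overflow* occurs. The open color, if there is one, ceases to be open. Reset every color whose class has changed since the end of the previous overflow.
3. While some agent is overloaded, perform the first applicable action:
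   - (a) If some $x_c=1$, *purge* $c$: reset $c$, then let every agent flush $c$, and retire its live items. If no agent is now overloaded, $c$ becomes open.
   - (b) If some light color $c$ has fewer than $\lfloor Mx_c\rfloor$ tokens, add one.
   - (c) Advance the clock until (a) or (b) applies.

Every color with a live item has rate at least $1/M$, so the loop ends. Hence all agents are feasible. An agent starts at most one run of each color in a step, because a second flush of that color outputs nothing.

We record two properties of a heavy color $c$:
$$\rho_c\le g+(\rho-\rho_c),\qquad\text{and}\qquad \rho_c<n_c\ \Longrightarrow\ \rho_c\ge\rho/2.\tag{2}$$
To see them, call a heavy color *capped* if its rate is less than its number of live items. A capped color has more live items than any other heavy color, so at most one color is capped. If $c$ is capped, then $\rho_c=g+(\rho-\rho_c)$, which gives both claims. If no color is capped, the first claim follows from the definition. If another color $c'$ is capped, then $\rho_{c'}\ge n_c=\rho_c$, which again gives the first claim.

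## 3 Analysis

Let $W=\int\rho\,d\tau$. This is the total increase of the quantities $b_cx_c$.

**Lemma 2.** *The average cost of the agents is at most $10W+B$.*

*Proof.* Charge $b_c$ for each flush of $c$. Items output while $c$ is open directly follow the purge that opened it, so the charge for that purge covers them.

Before a purge of $c$, the counter $x_c$ has risen from $0$ to $1$. So purges cost each agent at most $W$.

The $i$-th token of $c$ since its last reset is created only when $x_c\ge i/M$. So the colors of all tokens ever created have total cost at most $MW$. By Lemma 1, creating and later removing a token of $c$ costs the team at most $b_c+4b_c+4b_c$. Tokens therefore cost at most $9W$ on average.

Finally, each agent empties its buffer color by color, at cost at most $B$. □

A *moment* is an instant at which the clock is advancing.

**Lemma 3.** *At any moment, let $N'$ be the number of live items of light colors. If some agent lacks exactly $F'$ of these items, then $R\le2F'+3N'/M+2g$.*

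*Proof.* At a moment, every light color $c$ has more than $Mx_c-1$ tokens, all of its current class. By Lemma 1, the agent holds at least $\sum_{c\text{ of class }j}(x_c-1/M)-1$ tokens of class $j$.

When it received such a token, it flushed a color with at least $2^j$ live items. Those items are still live, since a purge would have removed the token. A light color of class $j$ has $n_c/2<2^j\le n_c$, and the sum of $2^j$ over the light classes is less than $g$. Hence
$$F'\ge\frac12\sum_{c\text{ light}}n_cx_c-\frac{N'}M-g .$$
Now substitute $\sum_{c\text{ light}}n_cx_c=R-N'/M$. □

Fix an optimal schedule $O$ for size $h$. We view it as a sequence of color switches of total cost $\mathrm{OPT}_h$, and let it output each item as early as those switches allow. This can only reduce the number of items it holds. In each step, $O$ acts before the team.

The *interval* of a switch consists of the steps in which it is the latest switch once $O$ has acted. At any moment at least $k>h$ items have arrived, so the step lies in some interval. Define:

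- $c^\circ$: the current color of $O$;
- $H$: the number of items that $O$ holds, none of which has color $c^\circ$;
- $u$: the number of items of colors other than $c^\circ$ that are still to arrive in the current interval;
- $e_c$: the number of live items of color $c$ that $O$ has already output;
- $d_c$: the number of retired items of color $c$ that $O$ still holds, and $d=\sum_cd_c$.

The schedule $O$ stores all $u$ coming items, so
$$H+u<h.\tag{3}$$

Let $\ell_a$ be the number of items of colors other than $c^\circ$ that agent $a$ holds. Call the state *safe* if $\ell_a+u<k-g/2$ for every agent $a$. Within an interval $\ell_a+u$ never increases, so a safe state stays safe until the interval ends.

Let $\Gamma$ be the set of all colors if the state is safe, and the set of all colors except $c^\circ$ otherwise. Put $E=\sum_{c\in\Gamma}e_c$.

**Lemma 4.** *At every moment, $R+g+d\le17E$.*

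*Proof.* Let $N_\Gamma$ be the number of live items with colors in $\Gamma$. The schedule $O$ holds $H-d$ live items, all with colors in $\Gamma$. So
$$E=N_\Gamma-H+d.$$

If the state is safe, choose an overloaded agent. Otherwise choose an agent $a$ with $\ell_a+u\ge k-g/2$. In both cases, by (3), the chosen agent holds at least $H+g/2$ items with colors in $\Gamma$. Let $F$ be the number of live items with colors in $\Gamma$ that it does not hold. Then
$$E\ge F+g/2+d\qquad\text{and}\qquad N_\Gamma\le E+h.$$

Light colors outside $\Gamma$ account for fewer than $g/2$ live items. So Lemma 3 applies with $F'\le F+g/2$ and $N'\le E+k$. Since $k/M\le g$, it gives $R\le2F+3E+6g$. Therefore
$$R+g+d\le14(F+g/2+d)+3E\le17E.\qquad\square$$

For $c\in\Gamma$, define the *charge* $\gamma_c$ to be $\min\{e_c,\rho_c\}$ if $c$ is heavy, and $e_c$ otherwise. For $c\notin\Gamma$, put $\gamma_c=0$. Let $U$ be the sum of $\rho_c$ over the heavy colors $c\ne c^\circ$ with $d_c<n_c$.

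**Lemma 5.** *At every moment, $\rho\le34\sum_c\gamma_c+2U$.*

*Proof.* Suppose some heavy $c\in\Gamma$ has $\rho_c<e_c$. Then $\rho_c<n_c$, so (2) gives $\gamma_c=\rho_c\ge\rho/2$, and we are done.

Otherwise $\sum_c\gamma_c=E$. A heavy color $c\ne c^\circ$ that is not counted in $U$ has $\rho_c\le n_c\le d_c$. So the light colors and the heavy colors other than $c^\circ$ have total rate at most $R+d+U$. If $c^\circ$ is heavy, (2) bounds its rate by $g+R+d+U$. Thus $\rho\le2(R+g+d)+2U$, and Lemma 4 finishes the proof. □

To integrate this bound, we divide time in two ways for each color $c$.

An *epoch* of $c$ is one of the periods into which the purges of $c$ cut the execution. During an epoch $n_c$ does not decrease, and $x_c$ is reset only when the class changes. So the integral of $\rho_c$ over the moments of an epoch at which $c$ is heavy is at most $b_c$.

For the second division, cut the sequence of steps before every step in which $O$ switches to $c$. In each piece, the steps with $c^\circ=c$ form a possibly empty prefix. Call the rest of the piece a *gap* of $c$. After acting in the first step of a gap, $O$ outputs no item of color $c$ for the rest of that gap. If $O$ switches to $c$ a total of $s_c\ge1$ times, then $c$ has at most $s_c+1\le2s_c$ gaps. Also, $\sum_cs_cb_c=\mathrm{OPT}_h$.

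**Lemma 6.** $\int U\,d\tau\le2(4+\log M)\,\mathrm{OPT}_h$.

*Proof.* Fix a gap of $c$. During it, $d_c$ is nondecreasing and less than $k$.

Consider an epoch that begins and ends with purges in this gap, and in which $c$ contributes to $U$. All its live items arrive after the first step of the gap, so $O$ holds them. At some moment of the epoch, $n_c\ge g/2$ and $n_c>d_c$. The closing purge therefore raises $d_c$ to at least $g/2$, and to at least twice its value at the start of the epoch.

Hence there are at most $2+\log(k/g)\le2+\log M$ such epochs. At most two more epochs overlap the ends of the gap. Each epoch contributes at most $b_c$. Summing over gaps and colors proves the lemma. □

**Lemma 7.** $\int\sum_c\gamma_c\,d\tau\le\big(3+6\ln(M+1)\big)\mathrm{OPT}_h$.

*Proof.* We bound two kinds of charges.

*Case 1: $c\ne c^\circ$.* Fix a gap of $c$. The quantity $e_c$ has a constant value $e$ until the first purge of $c$ in the gap, and it is $0$ afterwards. So only one epoch contributes, and we may assume $e\ge1$. The moments at which $c$ is heavy contribute at most $b_c$.

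While $c$ is light of class $j$, we have $n_c\ge\max\{e,2^j\}$, $2^{j+1}>e$, and
$$\frac{d}{d\tau}\ln\Big(x_c+\frac1M\Big)=\frac{n_c}{b_c}.$$
So $\int n_c\,d\tau\le b_c\ln(M+1)$ over the time spent in this class. The light moments therefore contribute at most
$$b_c\ln(M+1)\sum_{j:\,2^{j+1}>e}\min\{1,e/2^j\}\le3b_c\ln(M+1).$$
Summing over gaps and colors gives at most $(2+6\ln(M+1))\,\mathrm{OPT}_h$.

*Case 2: $c=c^\circ$.* Fix an interval of $O$. The color $c^\circ$ is charged only at safe moments. At such a moment, an overloaded agent holds more than $g/2$ items of color $c^\circ$. So $c^\circ$ is heavy and $\gamma_{c^\circ}\le\rho_{c^\circ}$.

Suppose $c^\circ$ is purged in this interval after a safe moment. Each agent $a$ then holds only $\ell_a<k$ items, so $c^\circ$ becomes open. The remaining items of color $c^\circ$ in the interval are output on arrival. The other remaining items fit in every buffer, because the state is safe. Hence the interval has no further overflow.

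All safe moments of the interval therefore lie in one epoch of $c^\circ$, and they contribute at most $b_{c^\circ}$. Summing over intervals gives at most $\mathrm{OPT}_h$. □

**Theorem 8.** *Let $1\le h<k$ and $M=\lceil k/(k-h)\rceil$. There are $M$ deterministic online strategies of size $k$ whose average cost, for every input and all color costs, is $O(\log M)\cdot\mathrm{OPT}_h$. Each starts at most one run of each color in a step.*

*Proof.* Lemmas 5, 6 and 7 give $W=O(\log M)\cdot\mathrm{OPT}_h$. Apply Lemma 2 and $B\le\mathrm{OPT}_h$. □

## 4 Proof of the Upper Bound

Markov's inequality would turn the average in Theorem 8 into a bound for most agents, but it would lose a factor of $1/\delta$. The next lemma replaces this factor by an additive logarithmic term.

**Lemma 9.** *Suppose we are given $M$ deterministic online strategies of size $k$, each starting at most one run of each color in a step. Let $0<\eta\le1/2$ and $L=\lceil\log(M/\eta)\rceil$. Then there is a list of $M^{4L+1}$ deterministic online strategies of size $k$ with the following property. On every input, all but an $\eta$ fraction of the list have cost $O(C+LB)$, where $C$ is the average cost of the given strategies.*

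*Proof.* Call the given strategies agents, and charge each run to the step in which it starts. Let $C_t$ be their average cost through step $t$. Let $B_t$ be the total cost of the distinct colors seen through step $t$. An agent pays at most $B_t$ in step $t$.

For each $\beta=2^i$ with $i\in\mathbb Z$, let *stage $\beta$* consist of the steps $t$ with
$$\beta/2<B_t+C_t/L\le\beta .$$
Stages are intervals of steps. They depend only on the input, and they can be recognized online by simulating the agents. The sum of $\beta$ over the nonempty stages is at most $4(B+C/L)$.

Put $Q=4L+1$. The list has one strategy for each sequence $(a_1,\dots,a_Q)$ of agents. In each stage, this strategy makes up to $Q$ consecutive *attempts*.

In the first step of attempt $q$, the strategy empties its buffer color by color. From then on it outputs each of its items when agent $a_q$ does. Its buffer is thus a subset of the agent's buffer. The attempt costs at most $2\beta$ plus the agent's cost in the same steps: one $\beta$ pays for emptying, and one pays for a run that the agent started earlier.

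An attempt $q<Q$ ends once the agent has paid at least $6\beta$ during it, or when the stage ends. It costs at most $9\beta$. Attempt $Q$ lasts until the stage ends, and costs at most $2\beta+ML\beta\le3ML\beta$.

Now fix the input and a stage, and choose the sequence of agents uniformly at random. The first step $s$ of attempt $q$ is determined by $a_1,\dots,a_{q-1}$. Let $s'$ be the first step of the stage at which the agents' average cost over steps $s,\dots,s'$ reaches $\beta$. If there is no such step, let $s'$ be the last step of the stage. In either case this average is at most $2\beta$.

Call the attempt *successful* if $a_q$ pays less than $6\beta$ over these steps. By Markov's inequality, this has conditional probability at least $2/3$. Count attempts that are never made as successful too.

A successful attempt that is made either finishes the stage or covers steps of average cost at least $\beta$. The whole stage has average cost at most $L\beta$. So attempt $Q$ is reached only if the number $X$ of successes among the first $4L$ attempts is at most $L$. The probability of this is at most
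$$2^L\,\mathrm E[2^{-X}]\le2^L(2/3)^{4L}\le2^{-L}\le\eta/M .$$

Over all stages, the attempts numbered $Q$ therefore have expected cost at most $12\eta(LB+C)$. With probability at least $1-\eta$, their cost is at most $12(LB+C)$. The other attempts cost at most $36L\sum\beta\le144(LB+C)$, and the final emptying costs at most $B$. □

**Theorem 10.** *There is an absolute constant $K_0$ with the following property. For each $0<\delta\le1/2$, there is a deterministic online algorithm for arbitrary color costs that is $(\delta,K)$-loosely $O(\log(\delta^{-1}\log\log K))$-competitive for every $K\ge K_0$ with $\delta\ge1/\log K$.*

*Proof.* We define the algorithm separately on each range of sizes $[S,2S)$, where $S$ is a power of two. Put $\Lambda=2\log(C_0\log S)$, and let $g$ be the largest power of two that is at most $\delta S/(8\Lambda)$. Divide the range into *windows* $[s,s+g)$, for $s=S,S+g,\dots,2S-g$.

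For the window starting at $s$, take the team of Theorem 8 with size $s$ and $h=s-g$. It has $M=s/g\le32\Lambda/\delta$ agents. Apply Lemma 9 with $\eta=\delta/16$. This gives $L=O(\log(\Lambda/\delta))$ and a list of $P=M^{4L+1}$ strategies.

**For $k$ in this window, $A_k$ runs strategy number $k\bmod P$ of the list.** If $S$ is too small for these definitions, or if $P>g$, then $A_k$ outputs every item on arrival.

Fix $K$ as in the statement, an input, and a range with $\sqrt K\le S\le K$. For large $K$ we have $g\ge\sqrt K/\log^2K$ and $P=2^{O((\log\log K)^2)}$, so $P\le g$. We discard two kinds of sizes.

First, call a window *steep* if $\mathrm{OPT}_{s-g}>2\,\mathrm{OPT}_{s+g}$. By telescoping and (1),
$$\prod_s\frac{\mathrm{OPT}_{s-g}}{\mathrm{OPT}_{s+g}}
=\frac{\mathrm{OPT}_{S-g}\,\mathrm{OPT}_S}{\mathrm{OPT}_{2S-g}\,\mathrm{OPT}_{2S}}
\le\Big(\frac{\mathrm{OPT}_{S/2}}{\mathrm{OPT}_{2S}}\Big)^2\le2^\Lambda .$$
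Every factor is at least $1$, so at most $\Lambda$ windows are steep. Discard their sizes, of which there are at most $\Lambda g\le\delta S/8$.

Second, discard the sizes whose strategy is exceptional in Lemma 9. Within a window, each strategy is used by at most $\lceil g/P\rceil\le2g/P$ sizes. So this discards at most $2\eta S=\delta S/8$ sizes.

Every remaining size $k\in[s,s+g)$ satisfies
$$A_k\le O(\log M+L)\,\mathrm{OPT}_{s-g}\le O(L)\,\mathrm{OPT}_{s+g}\le O(L)\,\mathrm{OPT}_k,$$
where $L=O(\log(\delta^{-1}\log\log K))$.

The powers of two $S\le K$ sum to less than $2K$, so we have discarded at most $\delta K/2$ sizes. The ranges with $S<\sqrt K$ contain fewer than $2\sqrt K\le\delta K/2$ further sizes. □

## 5 Proof of the Lower Bound

In this section all colors cost $1$ and $K$ is sufficiently large. Fix $\varepsilon$ with $(\log K)^{-1/8}\le\varepsilon\le2^{-8}$, and put
$$q=\Big\lceil\frac4\varepsilon\Big\rceil,\quad
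T=\Big\lfloor\frac{\log K}{4\log q}\Big\rfloor,\quad
\lambda=\Big\lfloor\frac18\log\frac1\varepsilon\Big\rfloor,\quad
J=\Big\lfloor\frac12\log\log K\Big\rfloor,\quad
N=2\lambda K.$$
Then $\lambda\ge1$, $q^T\le K^{1/4}$, and $T=\Omega(\log K/\log\log K)$. For large $K$, it follows that
$$8\le2^{J+1}\le\varepsilon T/\lambda.\tag{4}$$

**The random input $G(Z)$.** Let $Z\in[K/\log K,\,2K]$ be a multiple of $Tq^T$, and put $V=Z/T$. There are $T$ levels. Level $l\in\{1,\dots,T\}$ has $m_l=V/q^l\ge\sqrt K$ *slots*, so there are at most $V\le N$ slots in all.

Each slot is occupied by a color. A color at level $l$ has had $q^l$ items in the input so far. Thus the colors in the slots account for $Z$ items.

A *package* is a block of consecutive items of one color. The input begins with one package for each slot, consisting of $q^l$ items of a new color if the slot is at level $l$. Then $N$ *rounds* follow. In each round, choose one slot in every level, uniformly and independently, and do the following.

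1. Discard the color in the chosen slot of level $T$. It never appears again.
2. For $l=T-1,\dots,1$, move the color in the chosen slot of level $l$ to the chosen slot of level $l+1$. Append a package of $q^{l+1}-q^l$ items of that color.
3. Put a new color in the chosen slot of level $1$, and append a package of $q$ items of that color.

We count the initial packages as part of round 1.

**Lemma 11.** *Let $k\le Z/(1+\varepsilon)$. Suppose an online strategy of size $k$ reads $G(Z)$ after an arbitrary history that is independent of it and uses other colors. Then the number of runs that it starts while reading $G(Z)$ has conditional expectation at least $\varepsilon TN/8$, given that history.*

*Proof.* Condition on the history and on the strategy's random bits. At the end of a round, call a package *current* if it is the latest package of a color in a slot. Call a current package *marked* if at least one of its items has been output. Give a current package at level $l$ the weight $q^l$, and let $S_t$ be the total marked weight at the end of round $t$.

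An unmarked current package at level $l$ has at least $(1-1/q)q^l$ items, all in the buffer. Hence $(1-1/q)(Z-S_t)<k$, and so
$$S_t\ge Z-k-Z/q\ge\varepsilon Z/4 .$$

Consider a package at level $l$ that is first marked at the end of round $t$. Later choices of slots are independent of the past. So the package is still current $i$ rounds later with probability $(1-1/m_l)^i$. Its expected contribution to $\sum_tS_t$ is therefore at most $q^lm_l=V$. It follows that the expected number of packages ever marked is at least $N\varepsilon Z/(4V)=\varepsilon TN/4$.

The packages first marked in one round have distinct colors, and each of these colors is output during that round. All but at most one of them require a new run. The expected number of runs is thus at least $\varepsilon TN/4-N\ge\varepsilon TN/8$, by (4). □

**Lemma 12.** *The optimum on $G(Z)$ satisfies the following bounds.*

1. *For every $k$, $\mathrm{OPT}_k\le N+TN$.*
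2. *If $k>Z$, then $\mathrm{OPT}_k\le2N$.*
3. *If $\varepsilon\le\eta\le\sqrt\varepsilon$ and $k>(1-\eta)Z$, then $\mathrm E[\mathrm{OPT}_k]\le2N+6\eta TN/\lambda$.*

*Proof.* For the first bound, output each package as it arrives. For the second, hold each color until it is discarded or the input ends. This stores at most $Z$ items and pays once for each of at most $2N$ colors.

For the third bound, we add flushes to the second schedule so that, in every level, at least an $\eta$ fraction of the slots always have no stored items. The schedule then stores at most $(1-\eta)Z$ items.

Fix a level with $m$ slots, and divide the rounds into phases of length $\lambda m$. The last phase may be shorter. There are at most $2N/(\lambda m)$ phases. Call a phase *good* if at least $\lceil\eta m\rceil$ slots of the level are not chosen during it.

Before a good phase, flush the colors in $\lceil\eta m\rceil\le2\eta m$ such slots. Before a bad phase, flush all colors of the level. During a bad phase, also output each color that enters the level, together with its new package. A bad phase costs at most $(1+\lambda)m$. For the first phase, flushing means outputting the initial package on arrival.

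The number of unchosen slots in a phase has mean
$$\mu\ge m(1-1/m)^{\lambda m}\ge m4^{-\lambda}\ge m\varepsilon^{1/4}\ge4\eta m.$$
The events that different slots are unchosen are pairwise negatively correlated, so the variance is at most $\mu$. By Chebyshev's inequality, the phase is bad with probability at most $4/\mu$. Its expected cost is therefore at most
$$2\eta m+8\lambda\varepsilon^{-1/4}\le3\eta m,$$
using $m\ge\sqrt K$. Summing over phases and levels gives at most $6\eta TN/\lambda$. □

**Theorem 13.** *Let $K$ be sufficiently large, let $(\log K)^{-1/8}\le\varepsilon\le2^{-8}$, and let $J=\lfloor\frac12\log\log K\rfloor$. For every randomized online algorithm $A$, there is an input $\sigma$ with uniform costs such that*
$$A_k(\sigma)\ge\Omega(\log(1/\varepsilon))\cdot\mathrm{OPT}_k(\sigma)$$
*simultaneously for all integers $k$ with $K(1+\varepsilon)^{-J}\le k\le K$. The optimum can be made arbitrarily large.*

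*Proof.* Put $k_i=K(1+\varepsilon)^{i-J}$. For $i=1,\dots,J$, choose a multiple $Z_i$ of $Tq^T$ in $[k_{i+1},k_{i+2})$. This is possible because the interval has length at least $\varepsilon K2^{-J}>Tq^T$. Each $Z_i$ lies in $[K/\log K,\,2K]$.

A *block* is the concatenation, over $i=1,\dots,J$, of $2^{J-i}$ copies of $G(Z_i)$. All copies are independent and use disjoint colors. The optimum of a concatenation is at most the sum of the optima of its parts.

Fix $k\in[k_{j-1},k_j]$ with $1\le j\le J$, and put $\alpha=2^{J-j}\varepsilon TN$. We bound the expected optimum of a block.

If $i\le j-3$, then $Z_i<k$, so a copy of $G(Z_i)$ costs at most $2N$. Otherwise put $r=i-j+3\ge1$. Then
$$k>Z_i(1+\varepsilon)^{-r}\ge(1-r\varepsilon)Z_i,$$
and a copy has expected optimum at most $2N+6r^3\varepsilon TN/\lambda$. For $r\le\varepsilon^{-1/2}$, this follows from part 3 of Lemma 12 with $\eta=r\varepsilon$. For larger $r$, it follows from part 1, because $r^3\varepsilon\ge\varepsilon^{-1/2}\ge\lambda$.

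By (4) and the identity $\sum_{r\ge1}r^32^{-r}=26$, the expected optimum of a block is at most
$$2^{J+1}N+\sum_{r\ge1}2^{J-j+3-r}\cdot\frac{6r^3\varepsilon TN}{\lambda}\le\frac{1249\,\alpha}{\lambda}.$$

Let $\sigma$ consist of $p$ independent blocks on disjoint colors, and let $p\to\infty$ with $K$ fixed. By the law of large numbers, $\mathrm{OPT}_k(\sigma)\le1250\,p\alpha/\lambda$ with probability tending to $1$.

Since $k\le Z_j/(1+\varepsilon)$, Lemma 11 applies to each of the $p2^{J-j}$ copies of $G(Z_j)$. The number of runs started during a copy is at most $k$ plus the length of the copy, a bound independent of $p$. By Azuma's inequality, $A_k$ pays at least $p\alpha/16$ with probability tending to $1$, over the input and its own random bits. By Markov's inequality, with probability tending to $1$ over the input alone, its expected cost is at least $p\alpha/32$.

There are at most $K$ sizes to consider. So for large $p$, one input satisfies both estimates for all of them. On this input every ratio is at least $\lambda/40000$, and every optimum is at least $p$. □

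Because the optimum is arbitrarily large, the lower bound also holds if the algorithm is allowed an additive constant depending on $k$.

**Corollary 14.** *For sufficiently large $K$ and $1/\log K\le\delta\le1/2$, the optimal $(\delta,K)$-loose competitive ratio is*
$$\Theta\big(\log\log\log K+\log(1/\delta)\big),$$
*for deterministic or randomized algorithms and for uniform or non-uniform costs.*

*Moreover, one deterministic algorithm has ratio $O(\log\log\log K)$ on every input for all but $o(K)$ sizes $k\le K$. Every randomized algorithm has ratio $\Omega(\log\log\log K)$ on some input for all but $o(K)$ sizes $k\le K$.*

*Proof.* The upper bound for given $\delta$ is Theorem 10. For the single algorithm, use $\delta=1/\log\log S$ on the range $[S,2S)$ in the proof of that theorem. The same count then discards $O(K/\log\log K)$ sizes.

For the lower bound, first apply Theorem 13 with $\varepsilon=J^{-1/2}$. Then $(1+\varepsilon)^{-J}=e^{-\Theta(\sqrt J)}=o(1)$ and $\log(1/\varepsilon)=\Theta(\log\log\log K)$. This proves the last assertion. It also gives the required bound when $\delta>2^{-9}$.

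If $\delta\le2^{-9}$, apply Theorem 13 also with $\varepsilon=\max\{2\delta,(\log K)^{-1/8}\}$. The interval $[K/(1+\varepsilon),K]$ contains more than $\delta K$ integers, and $\log(1/\varepsilon)=\Omega(\log(1/\delta))$. Take the larger of the two lower bounds. □

## 6 Open Problems

1. What is the loose competitive ratio of MAP? Our algorithm deliberately behaves differently at neighboring sizes, and we do not know whether a simple rule such as MAP can match it.
2. What is the deterministic ratio when $\delta<1/\log K$? For $\delta<1/K$ no size is exceptional, so the lower bound $\Omega(\sqrt{\log K/\log\log K})$ of [2] applies. At which $\delta$ does randomization begin to help?
3. What is the loose competitive ratio on the line and on general metrics, where changing color costs the distance between the two colors?
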